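\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dimension-Free Parameter Reduction for\\ Multiparameter Persistence Landscapes and Barcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
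\maketitle

\begin{abstract}
The landscape of an $n$-parameter persistence module is a sequence of functions of $n$ variables. We show that, up to a small error on most of a unit cube, only boundedly many of these variables matter. Truncate the landscape at height $L\geq 1$. For every pointwise finite dimensional module, some set of at most $(L/\eps\delta)^{C/\eps}$ parameters determines all of the landscape functions at once, to within $\eps$, outside a subset of the cube of volume $\delta$. This bound is independent of $n$ and of the module, and for small $\eps$ and $\delta$ it is optimal up to the absolute constant $C$. We prove a similar theorem for the bottleneck distance, with the bound $\exp(C\eps^{-2}\log^2(L/\eps\delta))$. It applies to the barcodes of diagonal slices in the window $[-L,L]$, and more generally to every $1$-Lipschitz map from the cube to barcodes in this window, however many bars they have. If the map is invariant under a transitive group of coordinate permutations, then its values lie at mean distance $O(\log^2(L\log n)/\log n)$ from one fixed barcode. No such reduction holds for two-dimensional slices under the interleaving distance.
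\end{abstract}

\section{Introduction}

A topological summary of a data set has to be stored, compared and interpreted. For data filtered by one parameter, the persistence landscape of Bubenik \cite{Bub15} serves these purposes by turning a barcode into a decreasing sequence of Lipschitz functions. Modules with several parameters have no barcode \cite{CZ09}, but Vipond \cite{Vip20} showed that they still have a landscape. Its values $\lambda_M(k,x)$ at a point $x\in\R^n$ are read from the barcode of the diagonal line through $x$. For statistical purposes one restricts the landscape to a box and integrates over $x$.

Later work has related landscapes to erosion distances \cite{AN25,FMN26}, supplied them with confidence bands \cite{GMW25}, and used the same diagonal barcodes to approximate modules \cite{LCB22}. The definitions allow any number of parameters, but computations are usually made with very few. One obstacle is that a grid of mesh $\eps$ in the unit cube meets at least $\eps^{-(n-1)}$ diagonal lines. Large values of $n$ nevertheless arise naturally. A space may carry one filtering function for each of many measured quantities. An image gives a module with one parameter for each pixel, whose diagonal barcodes are the barcodes of the perturbations of that image. We would like to know how many of its $n$ parameters a landscape can really use.

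In this article we show that the answer is bounded independently of $n$ and of the module. We draw the base point $x$ uniformly from $[0,1]^n$, observe the line $x+t\one$ for $|t|\leq L$, and allow an error $\eps$ outside an event of probability $\delta$. Throughout, modules are pointwise finite dimensional, and
\[
L\geq 1,\qquad 0<\eps,\delta\leq \tfrac12,\qquad \Lambda=\log\frac{L}{\eps\delta}.
\]
The letters $C$ and $c$ denote positive absolute constants whose values may change. We prove the following.
\begin{enumerate}
\item All of the landscape functions, truncated at height $L$, are determined simultaneously by $\exp(C\Lambda/\eps)$ parameters (Theorem \ref{thm:landscape}). For $\eps,\delta\leq10^{-3}$ there are modules which need $\exp(c\Lambda/\eps)$ (Theorem \ref{thm:lower}).
\item The whole barcode in the window $[-L,L]$ is determined in the bottleneck distance by $\exp(C\Lambda^2/\eps^2)$ parameters. If we may read some coordinates of $x$ before choosing the others, then $\exp(C\Lambda^2/\eps)$ suffice (Theorem \ref{thm:barcode}). The lower bound above applies to this case too.
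\item If the barcode is invariant under a transitive group of permutations of the parameters, then it lies at mean distance $O(\log^2(L\log n)/\log n)$ from a fixed barcode (Corollary \ref{cor:symmetric}).
\end{enumerate}
For a sublevel set filtration the reduction is concrete. We keep the selected filtering functions and replace all the others by a single shifted maximum. The results on barcodes use only stability, and so they apply to any $1$-Lipschitz construction of a barcode in the window from independent uniform inputs. Our bounds are large and say nothing about two or three parameters. Their content is that they do not grow with $n$ or with the size of the data.

The model for these results is the junta theorem of Friedgut \cite{Fri98}, which builds on \cite{KKL88}: a Boolean function of bounded total influence is close to a function of boundedly many variables. The closest earlier result is due to Austin \cite{Aus16}, who proved that a real valued function on $[0,1]^n$ which is $1$-Lipschitz for the supremum norm is close in $L_1$ to a function of boundedly many coordinates. See \cite{Bou17} for quantitative versions and \cite{DFR08} for a related theorem on graph powers. Austin's theorem already gives a dimension-free statement for one landscape function $\lambda_M(k,\cdot)$, and hence for any fixed number of them. Our third result is an analogue for barcodes of the sharp threshold theorem of Friedgut and Kalai \cite{FK96}.

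The difficulty is to remove all dependence on the number of homological features. There is no junta theorem for general sequences of Lipschitz functions, as the sequence of coordinate functions shows. The barcodes in a window do not form a totally bounded space, so compactness does not reduce the problem to finitely many real functions. Vector valued influence inequalities such as those of \cite{CE23} place geometric conditions on the target, whereas the space of all barcodes contains every finite metric space \cite{BW20}. Indeed the theorem fails if barcodes are replaced by two-parameter modules presented in a fixed square (Proposition \ref{prop:planes}).

We use two properties of barcodes. First, the landscape functions are ordered. This lets us pass to boundedly many values of $k$, and then treat those values together without a union bound. Second, a persistence diagram lies in the plane. Hall's theorem expresses the bottleneck distance through exponentially many counting inequalities. We show that once the density of bars is roughly known, polynomially many of them suffice, at the cost of a logarithmic factor in the distance.

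\subsection{Outline of Content}

Section \ref{sec:slices} recalls landscapes and slices, and defines what it means for a set of parameters to determine an invariant. In Section \ref{sec:landscapes} we study ordered families of Lipschitz functions and prove the reduction theorem for landscapes.

Section \ref{sec:barcodes} contains the sparse form of Hall's condition and the reduction theorem for barcodes. In Section \ref{sec:optimality} we prove the lower bound and give the counterexample for two-dimensional slices.

Finally, Section \ref{sec:applications} applies the results to sublevel set filtrations, noisy images, symmetric random complexes and barcode valued invariants of two-parameter modules.

\section{Slices and Parameter Reduction}
\label{sec:slices}

An $n$-parameter persistence module is a functor $M$ from the poset $\R^n$ to finite dimensional vector spaces over a field $\mathbb{F}$. Distances and Lipschitz constants on Euclidean spaces always refer to the supremum norm $\|\cdot\|$. We write $I=[0,1]$, $[n]=\{1,\dots,n\}$, $\one=(1,\dots,1)$ and $t_+=\max(t,0)$.

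\subsection{Landscapes and Diagrams}

\begin{defn}(Persistence Landscape) \cite{Vip20}
The landscape of $M$ is
\[
\lambda_M(k,x)=\sup\{h\geq0:\rk M(x-h\one\leq x+h\one)\geq k\},
\]
where $\sup\emptyset=0$. We write $\lambda^L_M(x)$ for the sequence $(\min(\lambda_M(k,x),L))_{k\geq1}$, and compare such sequences in the supremum norm.
\end{defn}

This is the uniform $\infty$-landscape of \cite{Vip20}. It decreases with $k$ and vanishes for $k>\dim M(x)$.

\begin{defn}(Diagrams in a Window)
Let $\D_L$ be the set of multisets in $\{(b,d):-L\leq b<d\leq L\}$ with finitely many points outside each neighbourhood of the diagonal. The bottleneck distance $d_B(D,D')$ is the infimum of those $s$ for which some partial matching of $D$ with $D'$ moves each matched point by at most $s$, and leaves unmatched only points within $s$ of the diagonal.
\end{defn}

We place no bound on the number of points of a diagram.

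\begin{lem}(Order Statistics)
\label{lem:order}
Let $\psi:\R^2\to[0,\infty)$ be $1$-Lipschitz and vanish on the diagonal. Let $\psi_k(D)$ be the $k^{\text{th}}$ largest value of $\psi$ on $D$, or $0$ if there are fewer than $k$ positive values. Then $\psi_k$ is $1$-Lipschitz on $\D_L$.
\end{lem}

\begin{proof}
Take a matching of cost at most $s$. Every point of $D$ with $\psi>s$ is matched, and $\psi$ drops by at most $s$ along the matching. Hence $\psi_k(D')\geq\psi_k(D)-s$.
\end{proof}

\begin{defn}(Slice Diagram)
For $x\in\R^n$ and $v\in[1,2]^n$, consider the one-parameter module which equals $M(x+tv)$ for $|t|\leq L$ and is zero otherwise. It is a direct sum of interval modules \cite{CB15}. We write $D_M(x,v)$ for its persistence diagram, and put $D_M(x)=D_M(x,\one)$.
\end{defn}

Every bar longer than $s$ meets the finite set $s\Z\cap[-L,L]$, so these diagrams belong to $\D_L$.

\begin{prop}(Stability in the Base Point)
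\label{prop:stable}
We have
\[
d_B(D_M(x,v),D_M(y,v'))\leq\|x-y\|+L\|v-v'\|,\qquad
\|\lambda^L_M(x)-\lambda^L_M(y)\|\leq d_B(D_M(x),D_M(y)).
\]
\end{prop}

\begin{proof}
Put $s=\|x-y\|+L\|v-v'\|$. For $|t|\leq L$ we have $x+tv\leq y+(t+s)v'$, and symmetrically. The structure maps of $M$, extended by zero, therefore give an $s$-interleaving of the two slices. The algebraic stability theorem \cite{BL15} says that $s$-interleaved pointwise finite dimensional modules have diagrams within distance $s$. For the second inequality, note that $\min(\lambda_M(k,x),L)=\psi_k(D_M(x))$ with $\psi(b,d)=\min(-b,d)_+$, and apply Lemma \ref{lem:order}.
\end{proof}

\subsection{Determining Sets}

Let $x$ and $\tilde x$ be independent uniform points of $I^n$. For $R\subseteq[n]$, let $x^R$ agree with $\tilde x$ on $R$ and with $x$ elsewhere. We say that $x^R$ is obtained by \emph{resampling} $R$. The pair $(x,x^R)$ is exchangeable. We write $x_J$ for the restriction of $x$ to $J$.

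\begin{defn}(Determining Set)
Let $F$ be a continuous map from $I^n$ to a metric space. A set $J\subseteq[n]$ \emph{$(\eps,\delta)$-determines} $F$ if
\[
\PP\big(d(F(x),F(x^{J^c}))>\eps\big)\leq\delta .
\]
A \emph{two-round selection} is a set $J_0\subseteq[n]$ together with a measurable choice of a set $J(w)\supseteq J_0$ for each $w\in I^{J_0}$. Its size is $\max_w|J(w)|$. It $(\eps,\delta)$-determines $F$ if the same inequality holds with $J=J(x_{J_0})$.
\end{defn}

If $J$ $(\eps,\delta)$-determines $F$, then Fubini's theorem gives a point $z\in I^{J^c}$ with
\begin{equation}
\label{eq:freeze}
\PP\big(d(F(x),F(x_J,z))>\eps\big)\leq\delta .
\end{equation}
Conversely, if any function of $x_J$ is within $\eps$ of $F$ with probability at least $1-\delta$, then $J$ $(2\eps,2\delta)$-determines $F$ by the triangle inequality.

For landscapes and slice diagrams, the approximation in (\ref{eq:freeze}) comes from a module with fewer parameters.

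\begin{defn}(Reduced Module)
For $J\subseteq[n]$ and $z\in\R^{J^c}$, let $M^{J,z}$ be the module over $\R^J\times\R$ given by $M^{J,z}(u,t)=M(u,z+t\one)$.
\end{defn}

The diagonal slice of $M^{J,z}$ through $(x_J,0)$ is the diagonal slice of $M$ through $(x_J,z)$. The two therefore have the same diagram and the same landscape values.

\section{Reduction for Landscapes}
\label{sec:landscapes}

\subsection{Influences}

\begin{defn}(Influence)
For a Lipschitz function $g:I^n\to\R$, let $\Inf_i(g)=\E|\partial_ig|$.
\end{defn}

If $g$ is $1$-Lipschitz then $\sum_i|\partial_ig|\leq1$ almost everywhere, by Rademacher's theorem. If moreover $g\geq0$, then the gradient vanishes at almost every zero of $g$, and so
\begin{equation}
\label{eq:total}
\sum_i\Inf_i(g)\leq\PP(g>0).
\end{equation}
Changing one coordinate at a time shows that every Lipschitz function satisfies
\begin{equation}
\label{eq:resample}
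\E|g(x)-g(x^R)|\leq\sum_{i\in R}\Inf_i(g).
\end{equation}
We also need the Bonami--Beckner inequality \cite[Chapters 9 and 10]{OD14}. If $g=\sum_S\hat g(S)\chi_S$ is the Walsh expansion of a bounded function of independent uniform bits, and $0\leq\rho\leq1$, then
\begin{equation}
\label{eq:BB}
\sum_S\rho^{|S|}\hat g(S)^2\leq\|g\|_{1+\rho}^2 .
\end{equation}
This extends from finitely many to countably many bits by martingale convergence.

The first lemma is the argument of \cite{Fri98}, applied to binary digits as in \cite{BKKKL92}. We write $\E_J$ for conditional expectation given $x_J$.

\begin{lem}
\label{lem:friedgut}
Let $g:I^n\to[0,1]$ be Lipschitz, with $\Inf_i(g)\leq\tau$ for all $i\notin J$. For every integer $d\geq1$,
\[
\E(g-\E_Jg)^2\leq\Big(\frac1d+3^d\sqrt\tau\Big)\sum_{i=1}^n\Inf_i(g).
\]
\end{lem}

\begin{proof}
Regard $g$ as a function of the binary digits of the coordinates, with $(i,j)$ labelling the $j^{\text{th}}$ digit of $x_i$. Put $g_{ij}=\sum_{S\ni(i,j)}\hat g(S)\chi_S$, which is half the change in $g$ when that digit is flipped. The flip moves $x_i$ by $2^{-j}$. Thus $|g_{ij}|\leq1$ and $\|g_{ij}\|_1\leq2^{-j}\Inf_i(g)$. It follows that
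\[
\sum_{|S|>d}\hat g(S)^2\leq\frac1d\sum_{i,j}\|g_{ij}\|_2^2\leq\frac1d\sum_i\Inf_i(g).
\]
For $i\notin J$, inequality (\ref{eq:BB}) with $\rho=1/3$ gives
\[
\sum_{S\ni(i,j),\ |S|\leq d}\hat g(S)^2\leq3^d\|g_{ij}\|_{4/3}^2\leq3^d\|g_{ij}\|_1^{3/2}\leq3^d\sqrt\tau\,2^{-j}\Inf_i(g).
\]
Now $\E(g-\E_Jg)^2$ is the sum of $\hat g(S)^2$ over those $S$ which contain some $(i,j)$ with $i\notin J$. Adding the estimates proves the lemma.
\end{proof}

We obtain exponential tails by applying this inequality to successive truncations, a device which goes back to Gromov and Milman \cite{GM83}.

\begin{lem}(Tail Bound)
\label{lem:tail}
Let $0<r\leq1$, let $j\geq1$ be an integer, and put $\tau=\exp(-30j/r)$. Suppose that $u:I^n\to\R$ is $1$-Lipschitz, that $\PP(u>0\mid x_J)\leq\frac12$, and that $\Inf_i(u_+)\leq\tau$ for all $i\notin J$. Then
\[
\PP(u\geq r)\leq2^{-j}\,\PP(u>0).
\]
In particular this conclusion holds for every $1$-Lipschitz $u$ with $\PP(u>0)\leq\tau$.
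\end{lem}

\begin{proof}
Put $\eta=r/j$. For $s\geq0$ let $g=\min(1,(u-s)_+/\eta)$. The Cauchy--Schwarz inequality gives $(\E_Jg)^2\leq\frac12\E_J(g^2)$, and hence
\[
\E(g-\E_Jg)^2\geq\tfrac12\E g^2\geq\tfrac12\PP(u\geq s+\eta).
\]
We have $\Inf_i(g)\leq\tau/\eta$ for $i\notin J$, and $\sum_i\Inf_i(g)\leq\PP(u>s)/\eta$ by (\ref{eq:total}). Apply Lemma \ref{lem:friedgut} with $d=\lceil8/\eta\rceil\leq9/\eta$ to get
\[
\PP(u\geq s+\eta)\leq\Big(\frac14+2\cdot3^{9/\eta}e^{-15/\eta}\eta^{-3/2}\Big)\PP(u>s)\leq\frac12\PP(u>s).
\]
Iterating $j$ times proves the first claim. For the second, take $J=\emptyset$ and use (\ref{eq:total}).
\end{proof}

\subsection{Ordered Families}

\begin{defn}(Ordered Family)
An ordered family is a sequence $f_1\geq f_2\geq\cdots$ of $1$-Lipschitz functions $I^n\to\R$ with $\lim_kf_k(x)\leq0$ for every $x$. For $s>0$, a pair $(x,y)$ is an \emph{$s$-crossing} if $f_k(x)\geq s$ and $f_k(y)\leq-s$ for some $k$.
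\end{defn}

The compact sets $\{f_k\geq s\}$ decrease to the empty set. Hence only finitely many members $f_1,\dots,f_m$ take part in $s$-crossings. We have no control over $m$, and the next lemma replaces it by a bounded number.

\begin{lem}(Selection of Levels)
\label{lem:levels}
Let $f_1\geq\dots\geq f_m$ be $1$-Lipschitz, and let $r,j,\tau$ be as in Lemma \ref{lem:tail}. There are a set $\K\subseteq[m]$ with $|\K|\leq4/\tau$ and a set $Z\subseteq I^n$ of volume at most $2^{-j}$ with the following property. If $x\notin Z$ and $f_k(x)\geq r$, then $f_b(x)>-r$ for some $b\in\K$ with $b\geq k$.
\end{lem}

\begin{proof}
Let $N(x)=\#\{k:f_k(x)>0\}$. For each integer $1\leq l\leq1/\tau$, let $q_l$ be the least integer with $\PP(N\leq q_l)\geq l\tau$. Let $\K$ consist of $1$, $m$, and those numbers $q_l$ and $q_l+1$ which lie in $[m]$.

Call $(a,b)$ a gap if $a$ and $b$ are consecutive in $\K$ and $b>a+1$. No $q_l$ then lies in $[a,b)$, so $\PP(a\leq N<b)\leq\tau$. The function $v_{ab}=\min(f_a,-f_b)$ is positive only where $a\leq N<b$. By Lemma \ref{lem:tail},
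\[
\PP(v_{ab}\geq r)\leq2^{-j}\,\PP(a\leq N<b).
\]
The events on the right are disjoint for distinct gaps. So the union $Z$ of the sets $\{v_{ab}\geq r\}$ has volume at most $2^{-j}$.

Suppose $x\notin Z$ and $f_k(x)\geq r$. If $k\in\K$, take $b=k$. Otherwise $a<k<b$ for some gap. Then $f_a(x)\geq r$ and $v_{ab}(x)<r$, which forces $f_b(x)>-r$.
\end{proof}

Part (a) of the following proposition is all that landscapes require. Part (b) is used in Section \ref{sec:barcodes}.

\begin{prop}(Crossings)
\label{prop:crossing}
Let $(f_k)$ be an ordered family, $0<s\leq1$ and $0<\delta\leq\frac12$. Let $\pi(R)$ be the probability that $(x,x^R)$ is an $s$-crossing.
\begin{enumerate}
\item[(a)] There is a set $J$ with $|J|\leq\delta^{-C/s}$ such that $\pi(R)\leq\delta$ whenever $R\cap J=\emptyset$. It is invariant under every coordinate permutation which preserves all the $f_k$.
\item[(b)] There are numbers $a_i\geq0$ with $\sum_ia_i\leq Cs^{-2}\log(1/\delta)$ such that $\pi(R)\leq\delta+\sum_{i\in R}a_i$ for every $R$.
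\end{enumerate}
\end{prop}

\begin{proof}
Put $r=s/5$ and $j=\lceil\log_2(2/\delta)\rceil$, and take $\tau$, $\K$ and $Z$ from Lemma \ref{lem:levels}. If $(x,y)$ is an $s$-crossing and $x\notin Z$, then
\begin{equation}
\label{eq:cross}
f_b(x)\geq-r\quad\text{and}\quad f_b(y)\leq-5r\qquad\text{for some }b\in\K.
\end{equation}

(a) Let $J=\{i:\sum_{k\in\K}\Inf_i(f_k)>\tau\}$. This set has the required invariance, and $|J|\leq|\K|/\tau\leq4\tau^{-2}\leq\delta^{-C/s}$. Fix $R$ disjoint from $J$. Let $m_k(x_{R^c})$ be the least median of $f_k$ when $x_{R^c}$ is held fixed. It is a $1$-Lipschitz function of $x_{R^c}$. Define the $1$-Lipschitz functions
\[
u=\max_{k\in\K}\min(f_k+2r,\,-2r-m_k),\qquad u'=\max_{k\in\K}\min(-4r-f_k,\,m_k+4r).
\]
We check the hypotheses of Lemma \ref{lem:tail} with $R^c$ in place of $J$. If $u>0$ then $m_k<-2r<f_k$ for some $k$. Let $k_0$ be the least element of $\K$ with $m_{k_0}<-2r$. It depends only on $x_{R^c}$, and the ordering gives $f_{k_0}\geq f_k>m_{k_0}$. Hence $\PP(u>0\mid x_{R^c})\leq\frac12$. The same holds for $u'$, using the greatest $k_0$ with $m_{k_0}>-4r$. For $i\in R$ the medians do not depend on $x_i$, so $|\partial_iu|$ and $|\partial_iu'|$ are at most $\sum_{k\in\K}|\partial_if_k|$ almost everywhere. The corresponding influences are therefore at most $\tau$.

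It follows that $\PP(u\geq r)$ and $\PP(u'\geq r)$ are at most $2^{-j-1}$. The points $x$ and $y=x^R$ have the same medians. In the situation of (\ref{eq:cross}) we have $u(x)\geq r$ if $m_b\leq-3r$, and $u'(y)\geq r$ otherwise. Thus $\pi(R)\leq2^{-j}+2\cdot2^{-j-1}\leq\delta$.

(b) For $b\in\K$, truncate $(f_b+3r)/2r$ to the range $[-1,1]$, and list the resulting functions as $\phi_1\geq\dots\geq\phi_{|\K|}$. Let $p$ be least with $2^p>|\K|$, so that $p\leq Cj/r$. Put $\phi_0=1$, and $\phi_k=-1$ for $|\K|<k\leq2^p$. To each dyadic interval $H=[a,b]\subseteq[0,2^p]$ with integer endpoints attach the function
\[
g_H=\min(\phi_a,-\phi_b)_+ .
\]
These functions are $1/2r$-Lipschitz. Among the intervals of a given length, at most one has $g_H>0$ at any point. By (\ref{eq:total}), the numbers $a_i=2\sum_H\Inf_i(g_H)$ have sum at most $(p+1)/r\leq Cs^{-2}\log(1/\delta)$.

In the situation of (\ref{eq:cross}) there is a $k$ with $\phi_k(x)=1$ and $\phi_k(y)=-1$. Follow the chain of dyadic intervals from $[0,2^p]$ down to the one with midpoint $k$, and then pass to its right half. Every $H=[a,b]$ in this chain contains $k$, so
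\[
g_H(x)=(-\phi_b(x))_+,\qquad g_H(y)=\phi_a(y)_+ .
\]
Along the chain $g_H(y)$ falls from $1$ to $0$. Each step moves only one endpoint, so a step which changes $g_H(y)$ leaves $g_H(x)$ fixed. The change is then at most the sum of $|g_H(x)-g_H(y)|$ over the two intervals of that step. Hence $2\sum_H|g_H(x)-g_H(y)|\geq1$. Markov's inequality and (\ref{eq:resample}) give $\pi(R)\leq2^{-j}+\sum_{i\in R}a_i$.
\end{proof}

\begin{thm}(Parameter Reduction for Landscapes)
\label{thm:landscape}
For every $n$-parameter module $M$, the map $\lambda^L_M$ on $I^n$ is $(\eps,\delta)$-determined by a set $J$ with
\[
|J|\leq\exp(C\Lambda/\eps)=\Big(\frac{L}{\eps\delta}\Big)^{C/\eps}.
\]
Consequently, for some $z$, the $(|J|+1)$-parameter module $M^{J,z}$ satisfies
\[
\|\lambda^L_M(x)-\lambda^L_{M^{J,z}}(x_J,0)\|\leq\eps
\]
for all $x\in I^n$ outside a set of volume at most $\delta$. The first assertion holds more generally for every ordered family with values in $[0,L]$.
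\end{thm}

\begin{proof}
By Proposition \ref{prop:stable}, $\lambda^L_M$ is an ordered family with values in $[0,L]$. Let $(f_k)$ be any such family, and put $s=\eps/3$. If $f_k(x)-f_k(y)>\eps$, then $[f_k(y)+s,f_k(x)-s]$ contains some $h\in s\Z\cap(0,L]$. In that case $(x,y)$ is an $s$-crossing of the family $(f_k-h)$.

There are at most $3L/\eps$ such heights $h$. Apply Proposition \ref{prop:crossing}(a) to each, with error probability $\eps\delta/6L$, and let $J$ be the union of the resulting sets. A union bound over the heights and the two orders of the pair $(x,x^{J^c})$ proves the first assertion. The second follows from (\ref{eq:freeze}).
\end{proof}

\begin{Remark}
The mean of the truncated landscapes of a sample or a population of modules is again an ordered family. The same bound therefore applies to mean landscapes, whatever the sample size.
\end{Remark}

\section{Reduction for Barcodes}
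\label{sec:barcodes}

Diagrams with close landscapes can be far apart in the bottleneck distance, so Theorem \ref{thm:landscape} does not control the diagrams themselves. Proposition \ref{prop:crossing} does control the number of points in any one region of the plane. We first show that a short list of regions is enough to build a matching.

\subsection{A Sparse Hall Condition}

We think of the elements of $\Z^2$ as square cells. For $S\subseteq\Z^2$, let $S^t$ be the set of cells within distance $t$ of $S$, and write $c^t$ for $\{c\}^t$. For a function $\nu$ on cells put $\nu(S)=\sum_{c\in S}\nu(c)$. A \emph{region} is a finite nonempty set $V$ of cells such that both $V$ and its complement are connected through shared sides.

The middle step of the next proof is a planar instance of the principle, due to R\"acke \cite{Rac08}, that polynomially many cuts control all cuts of a weighted graph up to a logarithmic factor. We prove it directly by subdividing curves into triangles, in the manner of Leighton and Shor \cite{LS89}.

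\begin{prop}(Sparse Hall Condition)
\label{prop:hall}
For every region $V$ there is an integer $T\leq C\log(2|V|)$ with the following property. Given $\kappa:V\to[0,\infty)$, there is a family $\mathcal{S}(\kappa)$ of at most $72|V|^4$ subsets of $V$ such that, whenever $\nu,\nu':V^3\to[0,\infty)$ satisfy
\begin{align}
\nu(c^1)\leq\kappa(c)\leq\nu(c^3),\quad\nu'(c^1)\leq\kappa(c)\leq\nu'(c^3)&\qquad\text{for all }c\in V,\label{eq:density}\\
\nu(S)\leq\nu'(S^1),\quad\nu'(S)\leq\nu(S^1)&\qquad\text{for all }S\in\mathcal{S}(\kappa),\label{eq:tests}
\end{align}
we have $\nu(S)\leq\nu'(S^T)$ and $\nu'(S)\leq\nu(S^T)$ for every $S$ with $S^T\subseteq V$.
\end{prop}

\begin{proof}
\emph{The family.} Let $\Gamma$ be the connected graph formed by the corners and sides of the cells of $V$. It has at most $4|V|$ vertices and at most $4|V|$ edges. Give an edge $e$ the length $\ell(e)=\sum\kappa(c)$, summed over the cells of $V$ with side $e$.

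An integer $1$-cycle $z$ in $\Gamma$ is the boundary of a unique finitely supported integer function $W_z$ on cells. This function is constant, and hence zero, on the complement of $V$. Put $|z|=\sum_e|z_e|\ell(e)$. For $S\subseteq V$, let $\per(S)$ be the total length of the boundary edges of $S$. The level sets of $z$ are the sets $\{W_z\geq t\}$ and $\{W_z\leq-t\}$ for integers $t\geq1$. Counting the level sets which have a given edge on their boundary, we find
\begin{equation}
\label{eq:coarea}
|z|=\sum_{t\geq1}\big(\per\{W_z\geq t\}+\per\{W_z\leq-t\}\big).
\end{equation}

Choose a shortest path $\gamma_{uv}$ between each pair of vertices, with $\gamma_{vu}=-\gamma_{uv}$ and $\gamma_{uu}=0$. Call a cycle \emph{basic} if it has the form $\gamma_{uv}+\gamma_{vw}+\gamma_{wu}$, or the form $e-\gamma_{uv}$ for an edge $e$ directed from $u$ to $v$. There are at most $72|V|^3$ basic cycles, and each has at most $|V|$ distinct nonempty level sets. Let $\mathcal{S}(\kappa)$ consist of these level sets.

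\emph{Discrepancy and perimeter.} Put $\xi=\nu-\nu'$ and $\xi(z)=\sum_cW_z(c)\xi(c)$. For $S\subseteq V$, every cell of $S^1\setminus S$ lies in $c^1$ for some $c\in S$ with a side on the boundary of $S$. By (\ref{eq:density}), both $\nu(S^1\setminus S)$ and $\nu'(S^1\setminus S)$ are at most $\per(S)$. So (\ref{eq:tests}) gives $|\xi(S)|\leq\per(S)$ for $S\in\mathcal{S}(\kappa)$. By (\ref{eq:coarea}), $|\xi(z)|\leq|z|$ for every basic cycle $z$.

Let $p=\lceil\log_2(4|V|)\rceil$ and $\alpha=2(p+1)$. Let $z$ be a closed walk with no repeated edge. List its vertices as $v_0,\dots,v_{2^p}=v_0$, repeating the last vertex if necessary. For $0\leq i\leq p$, let $z_i$ be the sum of the chosen paths between successive terms of $v_0,v_{2^i},v_{2\cdot2^i},\dots,v_{2^p}$. The lengths of these paths add up to at most $|z|$, and $z_p=0$. Each of the $p+1$ differences $z-z_0,\ z_0-z_1,\ \dots,\ z_{p-1}-z_p$ is a sum of basic cycles of total length at most $2|z|$. Hence $|\xi(z)|\leq\alpha|z|$. The oriented boundary of any $S\subseteq V$ splits into edge-disjoint walks of this kind, and therefore
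\begin{equation}
\label{eq:discrepancy}
|\nu(S)-\nu'(S)|\leq\alpha\per(S)\qquad\text{for all }S\subseteq V.
\end{equation}

\emph{Absorbing the discrepancy.} Put $m=196\alpha+1$ and $T=8m$. Let $S$ be nonempty with $S^T\subseteq V$. For $1\leq j\leq m$ let
\[
S_j=S^{8j-4},\qquad A_j=S^{8j}\setminus S^{8j-8}.
\]
A cell with a side on the boundary of $S_j$ is at distance $8j-4$ or $8j-3$ from $S$, and every such cell $c$ has $c^3\subseteq A_j$. Each cell has four sides and belongs to $49$ of the sets $c^3$. So (\ref{eq:density}) gives
\[
\per(S_j)\leq196\min(\nu(A_j),\nu'(A_j)).
\]
Choose $j$ for which $P=\per(S_j)$ is least. Then every layer $A_i$ has mass at least $P/196$ under both $\nu$ and $\nu'$. The layers with $i<j$ lie in $S_j\setminus S$, and those with $i>j$ lie in $S^T\setminus S_j$. Using (\ref{eq:discrepancy}),
\[
\nu(S)+\frac{(j-1)P}{196}\leq\nu(S_j)\leq\nu'(S_j)+\alpha P\leq\nu'(S^T)-\frac{(m-j)P}{196}+\alpha P.
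\]
Since $m-1=196\alpha$, this says $\nu(S)\leq\nu'(S^T)$. The other inequality follows by symmetry.
\end{proof}

\subsection{Two Rounds}

A first set of parameters will fix a density $\kappa$. A second set, chosen afterwards, will control the sets in $\mathcal{S}(\kappa)$.

\begin{prop}
\label{prop:rounds}
Let $F:I^n\to\D_L$ be $1$-Lipschitz, and put $q=\exp(C\Lambda^2/\eps)$ and $A=\exp(C\Lambda)$ for a suitable $C$. There are a set $J_0$ with $|J_0|\leq q$ and a measurable function $\beta\geq0$ on $I^{J_0}$ with $\E\beta\leq\delta$ such that the following holds. For each $w\in I^{J_0}$ there are a set $Q(w)\subseteq J_0^c$ with $|Q(w)|\leq q$, and numbers $a_i(w)\geq0$ with sum at most $A$, for which
\[
\PP\big(d_B(F(w,y),F(w,y^R))>\eps\big)\leq
\begin{cases}
\beta(w)&\text{if }R\subseteq J_0^c\setminus Q(w),\\
\beta(w)+\sum_{i\in R}a_i(w)&\text{for every }R\subseteq J_0^c,
\end{cases}
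\]
where $y$ is uniform in $I^{J_0^c}$. If $F$ is invariant under a transitive group of coordinate permutations and $n>q$, then $J_0$ and $Q$ are empty.
\end{prop}

\begin{proof}
\emph{The grid.} Identify $(i,j)\in\Z^2$ with the square $[ih,(i+1)h)\times[jh,(j+1)h)$, where $h=c\eps/\Lambda$. Consider the region
\[
V=\{(i,j):|i|,|j|\leq\lceil3L/h\rceil,\ j-i\geq10\},
\]
and let $T$ be given by Proposition \ref{prop:hall}. Then $T\leq C\log(L/h)\leq C(2+\log(1/c))\Lambda$. We fix $c$ so small that $(T+6)h\leq\eps$. Note that $|V|\leq\exp(C\Lambda)$.

The cells of $V^3$ are at distance more than $h$ from the diagonal. For such a cell $c$, let $\nu_x(c)$ be the number of points of $F(x)$ in $c$. This is a finite Borel function of $x$.

We claim that if $\nu_x$ and $\nu_{x'}$ satisfy (\ref{eq:density}) and (\ref{eq:tests}) for some $\kappa$, then $d_B(F(x),F(x'))\leq\eps$. Call a point $(b,d)$ of either diagram \emph{long} if $d-b>(2T+11)h$. Its cell $c$ has $c^T\subseteq V$, since $T\leq L/h$. By Proposition \ref{prop:hall} and Hall's theorem, the long points of $F(x)$ can be matched into $F(x')$ with displacement at most $(T+1)h$, and conversely. In a bipartite graph, if one matching covers a given set on the left and another covers a given set on the right, then a single matching covers both \cite{MD58}. We may therefore match all long points at once. The remaining points are within $(T+6)h$ of the diagonal, which proves the claim.

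\emph{One counting inequality.} For nonempty $S\subseteq V^2$, put $\psi=(h-\dist(\cdot,\bigcup S))_+$. This function equals $h$ on the cells of $S$ and vanishes outside the cells of $S^1$. By Lemma \ref{lem:order}, the functions $f^S_k=\psi_k\circ F-h/2$ form an ordered family. Taking $k=\nu_x(S)$, we see that
\begin{equation}
\label{eq:count}
\nu_x(S)>\nu_{x'}(S^1)\quad\Longrightarrow\quad(x,x')\text{ is an }(h/2)\text{-crossing of }(f_k^S).
\end{equation}
We shall apply Proposition \ref{prop:crossing} to such families with $s=h/2$ and error probability $\delta'=\delta/(200|V|^4)$. Each application gives a set of size at most $\exp(C\Lambda^2/\eps)$ and weights with sum at most $\exp(C\Lambda)$.

\emph{First round.} Let $J_0$ be the union of the sets obtained for $S=c^1$ and $S=c^2$, as $c$ ranges over $V$. Let $w\in I^{J_0}$ and $y,z\in I^{J_0^c}$ be independent and uniform. By (\ref{eq:count}), with probability at least $1-2|V|\delta'$ we have
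\begin{equation}
\label{eq:first}
\nu_{(w,y)}(c^1)\leq\nu_{(w,z)}(c^2)\leq\nu_{(w,y)}(c^3)\qquad\text{for all }c\in V.
\end{equation}
Fix a value of $z$ for which the same probability bound holds, and put $\kappa_w(c)=\nu_{(w,z)}(c^2)$. Let $\beta_0(w)$ be the probability over $y$ that (\ref{eq:first}) fails. Then $\E\beta_0\leq2|V|\delta'$.

\emph{Second round.} Fix $w$. For each $S\in\mathcal{S}(\kappa_w)$ apply Proposition \ref{prop:crossing} to the family $f^S_k(w,\cdot)$ on $I^{J_0^c}$. Let $Q(w)$ be the union of the resulting sets, and let $a_i(w)$ be twice the sum of the resulting weights. Put $\beta=2\beta_0+144|V|^4\delta'$, so that $\E\beta\leq\delta$.

For the pair $\nu_{(w,y)},\nu_{(w,y^R)}$, condition (\ref{eq:density}) fails with probability at most $2\beta_0(w)$. Condition (\ref{eq:tests}) consists of at most $144|V|^4$ inequalities. Each is controlled by (\ref{eq:count}), because $(y,y^R)$ is exchangeable. A union bound and the claim above give both estimates.

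Finally, suppose that $F$ is invariant under a transitive group. Then so is $J_0$, which must be empty if $n>q$. The second round then takes place on all of $I^n$, and the same argument shows that $Q$ is empty.
\end{proof}

\subsection{A Single Set of Parameters}

The union of the sets $Q(w)$ may be very large. To avoid it we move $w$ slightly. This hardly changes $F$, but a parameter which is rarely needed is unlikely to be needed at both points.

\begin{lem}(Small Moves)
\label{lem:moves}
Let $N=2^p\geq2$ and $\gamma=1/(2pN^2)$. For every $m$ there is a pair $(\omega,\omega')$ of random points of $\Omega=\{0,\dots,N-1\}^m$, each uniformly distributed, with $\|\omega-\omega'\|\leq1$ and
\[
\PP(\omega\in Z,\ \omega'\in Z)\leq\PP(\omega\in Z)^{1+\gamma}\qquad\text{for all }Z\subseteq\Omega.
\]
\end{lem}

\begin{proof}
Let $K$ be the symmetric Markov matrix on $\{0,\dots,N-1\}$ which moves to each neighbour with probability $1/4$ and otherwise stays put. Obtain $\omega'$ from a uniform $\omega$ by one independent step in each coordinate. The eigenvalues of $K$ are $\cos^2(\pi l/2N)$ for $0\leq l<N$. On functions of mean zero they lie in $[0,1-N^{-2}]$.

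Identify the $N$ states with $\{0,1\}^p$. Let $U$ multiply $\chi_S$ by $\rho^{|S|}$, where $\rho=1-2\gamma$. Both $K$ and $U$ fix the constants, and $\rho^p\geq1-N^{-2}$. Thus $0\leq K\leq U$ as quadratic forms, and hence $K^{\otimes m}\leq U^{\otimes m}$. Applying (\ref{eq:BB}) to the indicator of $Z$ bounds the probability in question by $\PP(\omega\in Z)^{2/(1+\rho)}$. It remains to note that $2/(1+\rho)\geq1+\gamma$.
\end{proof}

\begin{thm}(Parameter Reduction for Barcodes)
\label{thm:barcode}
Let $F:I^n\to(\D_L,d_B)$ be $1$-Lipschitz, for example $F=D_M$ for an $n$-parameter module $M$.
\begin{enumerate}
\item[(i)] $F$ is $(\eps,\delta)$-determined by a set of at most $\exp(C\Lambda^2/\eps^2)$ parameters.
\item[(ii)] $F$ is $(\eps,\delta)$-determined by a two-round selection of size at most $\exp(C\Lambda^2/\eps)$.
\item[(iii)] If $F$ is invariant under a transitive group of coordinate permutations and $n>\exp(C\Lambda^2/\eps)$, then $F$ is $(\eps,\delta)$-determined by the empty set.
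\end{enumerate}
\end{thm}

\begin{proof}
Apply Proposition \ref{prop:rounds} with $\eps_1=\eps/10$ and $\delta_1=\delta/10$. This changes $\Lambda$ by at most a constant factor, and it proves (iii).

Choose $N=2^p$ with $1/\eps_1\leq N<2/\eps_1$. Divide $I^{J_0}$ into cubes of side $1/N$, indexed by $\omega\in\{0,\dots,N-1\}^{J_0}$. In each cube choose a point $w_\omega$ at which $\beta$ is at most its average over that cube. Then $\E\beta(w_\omega)\leq\delta_1$ for uniform $\omega$. From now on write $x=(w,y)$, and let $\omega$ index the cube containing $w$.

For (ii), take $J(w)=J_0\cup Q(w_\omega)$. Replacing $w$ by $w_\omega$ moves $F$ by at most $\eps_1$. So resampling outside $J(w)$ moves $F$ by more than $3\eps_1$ with probability at most $\delta_1$.

For (i), put $b_i(\omega)=a_i(w_\omega)$ for $i\in Q(w_\omega)$, and $b_i(\omega)=0$ otherwise. For each $\omega$, at most $q$ of these numbers are nonzero and their sum is at most $A$. Given $R\subseteq J_0^c$, resample first $R\setminus Q(w_\omega)$ and then $R\cap Q(w_\omega)$. For each fixed $\omega$ this gives
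\begin{equation}
\label{eq:weights}
\PP\big(d_B(F(w_\omega,y),F(w_\omega,y^R))>2\eps_1\big)\leq2\beta(w_\omega)+\sum_{i\in R}b_i(\omega).
\end{equation}
Take $\omega'$ and $\gamma$ from Lemma \ref{lem:moves}, with $(w,\omega')$ independent of $y$ and of its resampled coordinates. Define
\[
\theta=\delta_1/q,\qquad\tau=\theta(\delta_1/A)^{1/\gamma},\qquad J=J_0\cup\{i:\E b_i>\tau\},\qquad R=J^c.
\]
Since $1/\gamma\leq C\eps^{-2}\log(1/\eps)$, we have $|J|\leq q+A/\tau\leq\exp(C\Lambda^2/\eps^2)$.

For $i\in R$ and $t\geq\theta$, Markov's inequality gives $\PP(b_i>t)\leq\tau/\theta$. Split the following integral at $\theta$, and apply Lemma \ref{lem:moves} to the part above $\theta$:
\begin{equation}
\label{eq:overlap}
\sum_{i\in R}\E\min(b_i(\omega),b_i(\omega'))=\sum_{i\in R}\int_0^\infty\PP(b_i(\omega)>t,\ b_i(\omega')>t)\,dt\leq q\theta+\Big(\frac\tau\theta\Big)^\gamma A=2\delta_1 .
\end{equation}

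Condition on $(w,\omega')$. Let $R_1=\{i\in R:b_i(\omega)\leq b_i(\omega')\}$ and $R_2=R\setminus R_1$. Pass from $y$ to $y^R$ by resampling first $R_1$ and then $R_2$. Apply (\ref{eq:weights}) at $w_\omega$ to the first stage, and at $w_{\omega'}$ to the second. These points lie within $\eps_1$ and $2\eps_1$ of $w$ respectively. The two stages therefore move $F(w,\cdot)$ by at most $4\eps_1$ and $6\eps_1$, except with conditional probability at most
\[
2\beta(w_\omega)+2\beta(w_{\omega'})+\sum_{i\in R}\min(b_i(\omega),b_i(\omega')).
\]
By (\ref{eq:overlap}) the mean of this quantity is at most $6\delta_1\leq\delta$. Hence $J$ $(\eps,\delta)$-determines $F$.
\end{proof}

\section{Optimality}
\label{sec:optimality}

\subsection{The Number of Parameters}

We now show that Theorem \ref{thm:landscape} has the right dependence on each of $L$, $\eps$ and $\delta$. The modules are built from the tribes functions of Ben-Or and Linial \cite{BOL85}.

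\begin{thm}(Lower Bound)
\label{thm:lower}
Let $L\geq1$ and $0<\eps,\delta\leq10^{-3}$. There is a finitely presented interval decomposable module $M$ such that no set of parameters, and no two-round selection, of size at most $\exp(c\Lambda/\eps)$ $(2\eps,2\delta)$-determines $\lambda_M^L$ or $D_M$. In particular, no function of that many parameters is within $\eps$ of $\lambda^L_M$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
Put
\[
A=\Big\lfloor\frac{L}{20\eps}\Big\rfloor,\qquad p=\Big\lfloor\frac{1}{16\eps}\log\frac{A}{80\delta}\Big\rfloor .
\]
Since $e^\Lambda\geq10^6$, we have $A/80\delta\geq e^{\Lambda}/3200\geq e^{\Lambda/3}$. Thus $2^{p-3}\geq\exp(c\Lambda/\eps)$.

Take disjoint sets of parameters $B_0$ and $B_{al}$, for $a\in[A]$ and $l\in[2^{p-2}]$, with $|B_0|=\lceil2/\eps\rceil$ and $|B_{al}|=p$. Define
\[
g(x)=\tfrac12+\min_{i\in B_0}x_i,\qquad t_a(x)=\max_l\min_{i\in B_{al}}x_i,\qquad f_a=5\eps a+\min\big(\max(t_a,g),\,g+4\eps\big).
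\]
These functions are monotone, satisfy $f_a(x+t\one)=f_a(x)+t$, and have $f_1<\dots<f_A$. The upset $U_a=\{f_a\geq0\}\cap[-L,\infty)^n$ is a finite union of orthants, so its interval module is finitely presented. Let $M$ be the direct sum of these modules. On $I^n$, the first $A$ terms of $\lambda_M^L$ are $\min(f_A,L),\dots,\min(f_1,L)$.

Suppose that $t_a(x)\geq\frac12+4\eps$, while $t_a(x')\leq\frac12$ and $g(x')\leq\frac12+\eps$. Then
\[
\min(f_a(x),L)\geq5\eps a+\tfrac12+4\eps,\qquad f_a(x')\leq5\eps a+\tfrac12+\eps,
\]
and so $\|\lambda^L_M(x)-\lambda^L_M(x')\|\geq3\eps$.

Take a two-round selection of size at most $2^{p-3}$, a fixed set being a special case. Let $x'$ be obtained from $x$ by resampling outside $J=J(x_{J_0})$. Then $x'$ is uniform and determines $J$. For each $a$, mark the first $2^{p-3}$ of the sets $B_{al}$ which miss $J$. Let $a^*$ be the least $a$ for which $x_i\geq\frac12+4\eps$ throughout some marked $B_{al}$, if there is one.

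Given $x'$, the marked coordinates of $x$ are independent and uniform. So $a^*$ is independent of $x'$, and it exists with probability at least
\[
1-\exp\big(-A2^{p-3}(\tfrac12-4\eps)^p\big)\geq1-\exp\big(-Ae^{-16\eps p}/8\big)\geq1-e^{-10\delta}\geq5\delta .
\]
For each fixed $a$ we have $\PP(t_a(x')>\frac12)\leq\frac14$, and also $\PP(g(x')>\frac12+\eps)\leq e^{-2}<\frac14$. The two landscapes therefore differ by at least $3\eps$ with probability at least $5\delta/2$. By Proposition \ref{prop:stable}, so do the two diagrams.
\end{proof}

Letting $\delta\to0$ or $L\to\infty$ shows that neither the exceptional set nor the window can be dropped from our theorems.

\subsection{Two-Dimensional Slices}

Write a point of $\R^{2m}$ as $z=(z_1,\dots,z_m)$ with $z_i\in\R^2$. A $2m$-parameter module $M$ has two-parameter slices $M_z(u)=M(z_1+u,\dots,z_m+u)$. The map $z\mapsto M_z$ is $1$-Lipschitz for the interleaving distance $d_I$. The next construction uses configurations of four subspaces, in the spirit of \cite{CZ09}.

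\begin{prop}(No Reduction for Planes)
\label{prop:planes}
Over any field, and for every $m$, there is a $2m$-parameter module $M$ such that for all $z,z'\in I^{2m}$ the slice $M_z$ has a finite presentation with grades in $[-10,10]^2$, and
\[
d_I(M_z,M_{z'})=\|z-z'\|.
\]
In particular no proper subset of the parameters $(\frac12,\frac15)$-determines $z\mapsto M_z$.
\end{prop}

\begin{proof}
Choose distinct monic irreducible polynomials over $\mathbb{F}$, with companion matrices $P_1,\dots,P_m$ acting on spaces $E_1,\dots,E_m$. In $E_i\oplus E_i$, let $W_i^0,\dots,W_i^3$ be the two summands, the diagonal and the graph of $P_i$. A linear map taking each $W_i^a$ into $W_j^a$ has the form $\phi\oplus\phi$ with $\phi P_i=P_j\phi$. It is therefore zero if $i\neq j$.

Put $g_a=(3a,-3a)$. Let $X_i$ be the two-parameter module with $X_i(u)=\sum_{g_a\leq u}W_i^a$ and with inclusions as structure maps. Put $M(z)=\bigoplus_iX_i(z_i)$. The generators and relations of $X_i$ lie at joins of the $g_a$, which gives the claim about presentations.

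Let $\|v\|<3$, and consider a morphism $X_i\to X_j(\cdot+v)$. It is the restriction of one linear map $E_i\oplus E_i\to E_j\oplus E_j$, which takes $W_i^a$ into $X_j(g_a+v)$. The latter space is $W_j^a$ if $v\geq0$, and zero otherwise. So the morphism vanishes unless $i=j$ and $v\geq0$.

Now suppose that $M_z$ and $M_{z'}$ are $s$-interleaved with $s\leq1$. All structure maps are injective, so neither interleaving morphism vanishes on any summand. Hence $z_i'-z_i+s\one\geq0$ and $z_i-z_i'+s\one\geq0$ for every $i$. This gives $s\geq\|z-z'\|$, and the equality follows. For the last claim, resampling one coordinate moves it by more than $\frac12$ with probability $\frac14$.
\end{proof}

\section{Examples and Applications}
\label{sec:applications}

\subsection{Many Filtering Functions}

\begin{ex}(Sublevel Sets)
Let $M$ be the sublevel set homology of functions $f_1,\dots,f_n$ on a space, and assume that it is pointwise finite dimensional. For $J\neq[n]$, the module $M^{J,z}$ is the sublevel set homology of the functions $f_i$ with $i\in J$, together with the one further function $\max_{i\notin J}(f_i-z_i)$. By Theorems \ref{thm:landscape} and \ref{thm:barcode}, a bounded number of functions obtained in this way reproduces the truncated landscapes and slice diagrams on most of the cube. Rounding $x_J$ to a grid costs a further $\eps$. The approximation can then be tabulated from $\lceil1/\eps\rceil^{|J|}$ one-parameter barcodes, a number bounded independently of $n$.
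\end{ex}

The weighted landscapes of \cite{Vip20} are read from lines of other slopes. We can let the slope vary too.

\begin{cor}(Varying Slopes)
Let $(x,v)$ be uniform in $I^n\times[1,2]^n$. For every module $M$ there is a set $J$ with $|J|\leq\exp(CL^2\Lambda^2/\eps^2)$ such that some function of $(x_J,v_J)$ is within $\eps$ of $D_M(x,v)$ with probability at least $1-\delta$.
\end{cor}

\begin{proof}
Shrink the diagrams by the factor $2L$. By Proposition \ref{prop:stable} this gives a $1$-Lipschitz map from a unit cube of dimension $2n$ to $\D_1$. Apply Theorem \ref{thm:barcode}(i) with error $\eps/2L$, followed by (\ref{eq:freeze}). Let $J$ consist of those $i$ for which $x_i$ or $v_i$ is selected.
\end{proof}

\subsection{Noisy Images and Random Complexes}

\begin{ex}(Noisy Images)
Let $X$ be a finite simplicial or cubical complex with $n$ vertices, and let $\phi$ be any real function on the vertices. Let $M(x)$ be the homology, in a fixed degree, of the full subcomplex on $\{i:\phi(i)\leq x_i\}$. Then $D_M(x)$ is the diagram, in the window $[-L,L]$, of the lower star filtration of $\phi-x$. Thus, when independent uniform noise of unit range is added at every vertex, the diagram is $(\eps,\delta)$-determined by the noise at no more than $\exp(C\Lambda^2/\eps^2)$ vertices. The choice of vertices depends on $X$ and $\phi$, but the bound on their number does not.
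\end{ex}

\begin{cor}(Symmetric Barcodes Concentrate)
\label{cor:symmetric}
Let $n\geq16$, and let $F:I^n\to\D_L$ be $1$-Lipschitz and invariant under a transitive group of coordinate permutations. There is a diagram $D$ with
\[
\E\,d_B(F(x),D)\leq C\,\frac{\log^2(L\log n)}{\log n}.
\]
For infinitely many $n$ there is such a map, of the form $D_M$, for which the left side is at least $c/\log n$ for every $D$.
\end{cor}

\begin{proof}
Put $\eps=\delta=C_1\log^2(L\log n)/\log n$ with $C_1\geq1$. The image of $F$ has diameter at most $1$, so we may assume $\eps\leq\frac12$. Since $\eps\geq1/\log n$, we have $\Lambda\leq2\log(L\log n)$. For large $C_1$, Theorem \ref{thm:barcode}(iii) therefore applies. By (\ref{eq:freeze}), some $D=F(z)$ has $\E\,d_B(F(x),D)\leq\eps+\delta$.

For the lower bound, let $t$ be the maximum of $2^{p-2}$ minima over disjoint sets of $p$ coordinates, so that $n=p2^{p-2}$. This function has a transitive symmetry group. On $I^n$ it is the first landscape function of the interval module on $\{t\geq0\}\cap[-L,\infty)^n$. We have $\PP(t\leq\frac12)\geq\frac34$ and $\PP(t\geq\frac12+\frac1{4p})\geq1-e^{-1/8}$. So $t$ has mean distance at least $c/p$ from every constant, and Lemma \ref{lem:order} completes the proof.
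\end{proof}

For instance, the corollary applies in every homological degree to the lower star filtration of independent uniform values on a vertex-transitive complex with $n$ vertices. It also applies to the clique filtration of independent uniform edge weights on an edge-transitive graph with $n$ edges. No assumption is made on the dimension, the vertex degrees or the Betti numbers.

\subsection{Barcodes of Two-Parameter Modules}

Vipond asked when the landscape distance is a good lower bound for the interleaving distance \cite{Vip20}. One might hope to improve on landscapes by extracting a barcode from a module in some other stable way. Within a fixed window, no such construction gives a lower bound of uniform quality.

\begin{cor}(No Uniformly Faithful Barcode)
Let $\Psi$ assign a diagram in $\D_L$ to each two-parameter module with a finite presentation in $[-10,10]^2$. Suppose that $d_B(\Psi(N),\Psi(N'))\leq d_I(N,N')$ always. Then for every $0<\eps\leq\frac12$ there are such modules with
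\[
d_I(N,N')>1-\eps\qquad\text{and}\qquad d_B(\Psi(N),\Psi(N'))\leq\eps .
\]
\end{cor}

\begin{proof}
Take $M$ from Proposition \ref{prop:planes}, and apply Theorem \ref{thm:barcode}(i) to $z\mapsto\Psi(M_z)$ with $\delta=\frac12$. The size of the resulting set $J$ is bounded independently of $m$. Resampling outside $J$ moves $z$ by more than $1-\eps$ with probability $1-(1-\eps^2)^{2m-|J|}$. This exceeds $\frac12$ for large $m$, so some pair of slices has both properties.
\end{proof}

The map $\Psi$ need not be additive, functorial or computable.

\section{Conclusion}

In a fixed window and on most of a unit cube, the landscapes and diagonal barcodes of any pointwise finite dimensional module are approximated by those of a module with boundedly many parameters. For landscapes and small errors, the logarithm of the number needed in the worst case has order exactly $\eps^{-1}\log(L/\eps\delta)$. The phenomenon belongs to one-dimensional slices, since two-dimensional slices can retain every parameter.

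Several questions remain open:
\begin{enumerate}
\item We have not found the optimal size of a single determining set for the bottleneck distance. For small errors its logarithm lies between $c\Lambda/\eps$ and $C\Lambda^2/\eps^2$. For two-round selections the gap is one factor of $\Lambda$.
\item Our sets of parameters are defined through influences. We would like an efficient procedure which finds them from a sample of slices.
\item We have worked with independent uniform parameters. It would be useful to have sharp bounds for Gaussian noise, and for base points with dependent coordinates.
\end{enumerate}

\end{document}
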